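# Parameter-Free Sign Descent with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based optimizers need a stepsize that depends on unknown properties of the objective. Medyakov et al. removed this need for convex $L_\infty$-smooth problems. Their main bound loses polynomial factors against the tuned rate, and their stochastic guarantees use on the order of $\varepsilon^{-4}$ gradient samples. We give a damped-sign method that knows neither the smoothness $L_\infty$, the initial gap $\Delta^*$, the noise levels $\sigma$, the accuracy nor the horizon. It finds a point with $\mathbb E\|\nabla f\|_1\le\varepsilon$ from

$$O\Big(\frac{\Delta^*L_\infty}{\varepsilon^2}+\frac{\|\sigma\|_1^2}{\varepsilon^2}\log^2\Big(2+\frac{\|\sigma\|_1}{\varepsilon}\Big)\Big)$$

stochastic gradients in any dimension, plus an additive cost that is at most logarithmic in the scale of the problem. We prove that the first term is optimal up to an absolute constant, even for randomized methods with exact gradients. The second is within one factor $\log(1/\varepsilon)$ of optimal.

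## 1 Introduction

The cost of training large models has renewed interest in simple optimizers. A basic example is Sign-SGD (Bernstein et al., 2018), which addresses $\min_{x\in\mathbb R^d}f(x)$ through the update

$$x^{t+1}=x^t-\gamma\,\mathrm{sign}(\nabla f(x^t)).$$

Its natural geometry measures steps in the $\ell_\infty$-norm and gradients in the $\ell_1$-norm. In this geometry its guarantees do not depend on $d$. A good stepsize, however, depends on the smoothness constant $L_\infty$ and the gap $\Delta^*=f(x^0)-\min f$.

Medyakov et al. (2025) proposed ALIAS, which estimates both quantities during the run, and analyzed it for convex objectives. We study two questions that their analysis leaves open. How many gradient evaluations does this problem require? Can a method achieve that number without tuning? We answer both, up to a constant factor for exact gradients and up to one logarithm for stochastic gradients.

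## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Sign-SGD.** With a tuned stepsize and batch size, Sign-SGD reaches $\ell_1$-accuracy $\varepsilon$ from

$$O\big(\Delta^*L_\infty\varepsilon^{-2}+\Delta^*L_\infty\|\sigma\|_1^2\varepsilon^{-4}\big)$$

samples, where $\sigma_i^2$ bounds the variance of coordinate $i$ (Bernstein et al., 2018; Tao et al., 2026). Tao et al. show that this is tight for constant-stepsize Sign-SGD on non-convex functions. *These bounds make no use of convexity.*

• **Parameter-free approaches.** For exact gradients, Theorem 3.5 of Medyakov et al. (2025) gives

$$\widetilde O\Big(\frac{\Delta^*L_\infty}{\varepsilon^2}\cdot\frac{\Delta^*}{d^0}\cdot\Big(\frac{L_\infty}{L_\infty^0}\Big)^2\Big)\tag{1}$$

iterations. Here $d^0<\Delta^*$ is an initial guess and $L_\infty^0$ is the curvature observed on the first step. The middle factor disappears if a good lower bound on $\min f$ is supplied. Their bisection variant, based on Carmon and Hinder (2022), replaces the extra factors by a multiplicative double logarithm.

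With noise, their Theorem 3.9 assumes that every sample function is smooth and gives convergence to a neighborhood. *To reach arbitrary accuracy they use batches of size $t+1$, hence on the order of $\varepsilon^{-4}$ samples.* Other stochastic parameter-free results (Attia and Koren, 2024; Lawrence et al., 2025; Zhao et al., 2026) bound function values for convex problems or Euclidean gradient norms for non-convex ones.

• **Small gradients of convex functions.** In Euclidean space, recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) achieves a noise term $\sigma^2\varepsilon^{-2}\log^3(1/\varepsilon)$. Foster et al. also prove a lower bound with one logarithm. *These methods are tuned, and converting their guarantees to the $\ell_1$-norm costs powers of $d$.*

For exact gradients, Lan et al. (2023) give an optimal parameter-free Euclidean method. Yang and Yang (2026) treat $\ell_p$ geometry for fixed $1<p<\infty$. Pelleriti et al. (2026) obtain near-optimal $\ell_p$ rates and reach $p=\infty$ with factors depending on $\log d$. *At $p=\infty$ the lower bounds of Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2024) also lose a logarithm.*

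### 2.2 Contributions

• **Near-optimal sample complexity without tuning.** Our main result, Theorem 2, lowers the number of samples from order $\varepsilon^{-4}$ to $\widetilde O(\varepsilon^{-2})$. It does not require smooth sample functions. To our knowledge, no dimension-free bound of this order was known in this geometry, even for tuned methods.

• **No multiplicative overhead for exact gradients.** The same algorithm removes both ratios and all multiplicative logarithms from (1) (Theorem 1).

• **Lower bounds.** We prove an $\Omega(\Delta^*L_\infty/\varepsilon^2)$ bound for convex functions and randomized methods, with no logarithmic loss (Theorem 3).

• **A smaller logarithm in Euclidean space.** Our reduction also lowers the $\log^3$ of Foster et al. (2019) to $\log^2$ (Remark 3).

## 3 Algorithms and Convergence Analysis

• **Notation.** We write $Q=[-1,1]^d$ and $A_t=t(t+1)/2$. The symbol $\log$ denotes the base-2 logarithm, and $C$ denotes absolute constants. Squares and roots of vectors are taken coordinate-wise. The mean of $B$ fresh oracle answers at $x$ is $\bar g_B(x)$. For $\lambda\in\mathbb R_+^d$, the *damped sign* is

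$$[\mathrm{sign}_\lambda(m)]_i=\frac{m_i}{\max\{|m_i|,\lambda_i\}},\qquad 0/0:=0.$$

For $\lambda=0$ it is the usual sign.

• **Assumptions.** The conditions on $f$ are those of Medyakov et al. (2025).

**Assumption 1.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$.

**Assumption 2.** The function $f$ is convex and attains its minimum.

We exclude the trivial case $\Delta^*=0$.

### 3.1 Exact gradients setting

We describe the method in terms of $\bar g_B$, because it will apply to noisy oracles without change. In this subsection $\bar g_B=\nabla f$.

The basic routine works in a box of radius $\rho$ around a center $c$. It takes damped sign steps along a momentum vector, with weight decay towards $c$. The damping grows in the coordinates where successive gradients disagree.

> **Algorithm 1:** $\mathrm{Stage}(c,\rho,\lambda^0,N,B)$
>
> 1. Set $y^0=c$, $S^0=0$, $g^0=\bar g_B(c)$.
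> 2. For $t=1,\dots,N$:
>    - $u^t=\mathrm{sign}_{\lambda^{t-1}}\big((S^{t-1}+tg^{t-1})/A_t\big)$
>    - $y^t=y^{t-1}-\frac{t}{A_N+A_t}\big(\rho u^t+y^{t-1}-c\big)$
>    - $g^t=\bar g_B(y^t)$ and $S^t=S^{t-1}+tg^t$
>    - $\lambda^t=\sqrt{(\lambda^{t-1})^2+4(g^t-g^{t-1})^2/N^2}$
> 3. Return $y^N$, $\lambda^N$ and $D=\frac1\rho\sum_{t=1}^N\langle g^t,y^{t-1}-y^t\rangle$.

This routine is built from known tools: optimistic online learning (Rakhlin and Sridharan, 2013), anytime averaging (Cutkosky, 2019), and AdaGrad scaling by gradient differences (Duchi et al., 2011; Kavis et al., 2019; Joulani et al., 2020). The quantity $\rho D$ is the progress estimator used in ALIAS.

Next we chain stages, halving the radius each time and passing the damping from one stage to the next.

> **Algorithm 2:** $\mathrm{Cascade}(R,n,B)$, where $n=2^{K-1}$ for an integer $K\ge1$
>
> 1. Set $c_0=x^0$ and $\lambda^{(0)}=0$.
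> 2. For $k=0,\dots,K-1$:
>    - Set $\rho_k=2^{-k}R$ and $n_k=\lceil n\max\{2^{-k/2},1/K\}\rceil$.
>    - Let $c_{k+1},\lambda^{(k+1)}$ be the first two outputs of $\mathrm{Stage}(c_k,\rho_k,\lambda^{(k)},n_k,B)$.
> 3. Return $c_K$.

Working through geometrically shrinking scales is the idea behind recursive regularization. The difference here is that a stage moves only halfway to the solution of its subproblem. The errors of the stages then add up linearly in a single potential (Lemma B.1). We never convert a function gap into a distance, so we need no strong convexity with respect to $\|\cdot\|_\infty$.

It remains to choose $R$. The full method, SHADE (Sign steps with Halving And Damping, in Epochs), bisects on $\log R$. Each test compares the progress $D$ of one stage with the gradient norm at the best point so far. Early tests use few steps, and their inaccuracy is absorbed by the slack $i$ in the update of $b$.

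> **Algorithm 3:** SHADE
>
> Input: $x^0$ and an arbitrary unit of length $r>0$, for example $r=1$.
>
> Set $\hat x=x^0$. For $j=1,2,\dots$, with $n=2^j$:
>
> 1. Set $G=\|\bar g_n(\hat x)\|_1$, $a=-n^2$, $b=n^2$.
> 2. For $i=2j,2j-1,\dots,1$:
>    - Set $m=(a+b)/2$, $N_i=\lceil 2^{-i}n\rceil$, $B_i=\lceil n/(jN_i)\rceil$.
>    - Obtain $D$ from $\mathrm{Stage}(x^0,2^mr,0,N_i,B_i)$.
>    - If $D>G/8$, set $a=m$. Otherwise set $b=m+i$.
> 3. Set $z=\mathrm{Cascade}(2^br,n,1)$.
> 4. If $\|\bar g_n(z)\|_1<G$, set $\hat x=z$.

Let $\hat x(T)$ be the value of $\hat x$ after $T$ oracle calls, counting every sample in every batch. Put

$$\Lambda=\Big|\log\frac{\Delta^*}{L_\infty r^2}\Big|.$$

**Theorem 1.** Under Assumptions 1 and 2, with exact gradients, every $T\ge68$ satisfies

$$\|\nabla f(\hat x(T))\|_1\le C\Big(1+\frac{\Lambda}{T^{3/2}}\Big)\sqrt{\frac{\Delta^*L_\infty}{T}}.$$

Hence $O(\Delta^*L_\infty/\varepsilon^2+\Lambda^{2/3}+1)$ gradient evaluations give accuracy $\varepsilon$.

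**Remark 1.** Bound (1) concerns plain sign steps and the gradient norm averaged over the trajectory. For that criterion, classical backtracking started from any $0<\eta^0\le L_\infty$ gives

$$\frac1T\sum_{t<T}\|\nabla f(x^t)\|_1\le\sqrt{\frac{8\Delta^*L_\infty}{T}}+\frac{\sqrt{2\Delta^*L_\infty}\,\log(4L_\infty/\eta^0)}{T}.$$

Appendix C states the rule and its proof. We claim no novelty for backtracking, but Theorem 3 shows that its leading term is optimal.

**Discussion of the results.** In (1), a poor initialization multiplies the leading term. In Theorem 1 it contributes only an additive term that does not depend on $\varepsilon$. Some dependence on the scale is unavoidable. By Yang and Yang (2026, Theorem 2.1), no fixed budget suffices for all one-dimensional problems with $L_\infty|x^0-x^*|=4\varepsilon$, although these satisfy $\Delta^*L_\infty\le8\varepsilon^2$.

### 3.2 Stochastic gradients setting

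**Assumption 3.** A call at $x$ returns a vector $g$ such that, conditionally on the past, $\mathbb Eg=\nabla f(x)$ and $\mathbb E(g_i-[\nabla f(x)]_i)^2\le\sigma_i^2$ for every $i$.

The method never evaluates $f$, and it never evaluates one sample at two points.

**Theorem 2 (main result).** Under Assumptions 1–3, for every $T\ge68$, Algorithm 3 satisfies

$$\mathbb E\|\nabla f(\hat x(T))\|_1\le C\Big(1+\frac{\Lambda}{T^{3/2}}\Big)\frac{\sqrt{\Delta^*L_\infty}+\|\sigma\|_1\log T}{\sqrt T}.$$

Hence it reaches expected accuracy $\varepsilon$ with a total of

$$O\Big(\frac{\Delta^*L_\infty}{\varepsilon^2}+\frac{\|\sigma\|_1^2}{\varepsilon^2}\log^2\Big(2+\frac{\|\sigma\|_1}{\varepsilon}\Big)+\Lambda^{2/3}+1\Big)\quad\text{stochastic gradients.}$$

**Remark 2.** Suppose $\Delta^*$, $L_\infty$ and $\|\sigma\|_1$ are known and $\Delta^*L_\infty\ge2\varepsilon^2$. Then a single run of Algorithm 2 reaches expected accuracy $\varepsilon$ with

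$$O\Big(\frac{\Delta^*L_\infty}{\varepsilon^2}+\frac{\|\sigma\|_1^2}{\varepsilon^2}\log^2\frac{\Delta^*L_\infty}{\varepsilon^2}\Big)\quad\text{stochastic gradients.}$$

**Remark 3.** Suppose instead that $f$ is convex and $L_2$-smooth in the Euclidean norm, the oracle is unbiased with total variance at most $\varsigma^2$, and $\Delta^*L_2\ge2\varepsilon^2$. With known parameters, our reduction gives $\mathbb E\|\nabla f\|_2\le\varepsilon$ with

$$O\Big(\frac{\sqrt{\Delta^*L_2}}{\varepsilon}+\frac{\varsigma^2}{\varepsilon^2}\log^2\frac{\Delta^*L_2}{\varepsilon^2}\Big)\quad\text{stochastic gradients.}$$

**Discussion of the results.** Medyakov et al. (2025) aim for $\widetilde O((\Delta^*L_\infty+\|\sigma\|_1^2)/\varepsilon^2)$ *iterations*, which their bisection variant attains with linearly growing batches. The number of samples is then the square of this quantity. Theorem 2 attains the same expression as a count of *samples*. It has no noise floor and does not depend on the local curvatures met along the trajectory.

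### 3.3 Lower bounds

**Theorem 3.** Let $\Delta,L,\varepsilon>0$ and $\varsigma\ge0$, with $\Delta L\ge128\varepsilon^2$. Suppose a randomized method makes at most $T$ oracle calls and, with probability at least $1/2$, outputs a point with $\|\nabla f\|_1\le\varepsilon$. Suppose it does so in every dimension, on every instance of Assumptions 1–3 with $\Delta^*\le\Delta$, $L_\infty\le L$ and $\|\sigma\|_1\le\varsigma$. Then

$$T\ge\max\Big\{\frac{\Delta L}{76\,\varepsilon^2}-2,\ \ \frac{\varsigma^2}{8\varepsilon^2}\ln\Big\lfloor\frac{\Delta L}{8\varepsilon^2}\Big\rfloor\Big\}.$$

The first bound holds even if the oracle returns exact values and gradients.

**Discussion of the results.** The method in Theorem 3 may know all the parameters. Theorems 1 and 3 therefore determine the dimension-free complexity for exact gradients: it is $\Theta(\Delta^*L_\infty/\varepsilon^2)$. The second bound is essentially the noisy-search bound of Foster et al. (2019), and we include a short proof for completeness. It differs from Remark 2 by one logarithm.

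## 4 Conclusion

For convex $L_\infty$-smooth problems, an untuned damped-sign method makes the $\ell_1$-norm of the gradient small at the rate $\widetilde O(T^{-1/2})$ in the number of samples. The smoothness term is optimal. Whether the noise term of the complexity needs one logarithm or two remains open.

The results concern oracle complexity, and we report no experiments. SHADE uses restarts, stores several $d$-dimensional vectors and certifies a single output point. Like the Adam version of ALIAS, it does not have one-bit updates. We have not optimized its constants.

## Appendix A. Additional Notation and General Inequalities

In Appendices A–C we write $L=L_\infty$ and $\Delta=\Delta^*$. Assumptions 1 and 2 give the standard inequalities

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|_\infty^2,\qquad\|\nabla f(x)\|_1^2\le2L(f(x)-\min f).\tag{2}$$

Conditionally on the past, the error $\xi=\bar g_B(x)-\nabla f(x)$ has mean zero and $\mathbb E\xi_i^2\le\sigma_i^2/B$. By Minkowski's inequality,

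$$\mathbb E\|\xi\|_1^2\le\|\sigma\|_1^2/B.\tag{3}$$

Our potential is a regularized slope of $f$ at scale $\rho$:

$$M(c,\rho,\lambda)=\max_{w\in Q}\Big\{\frac{f(c)-f(c-\rho w)}{\rho}-\psi_\lambda(w)\Big\},\qquad\psi_\lambda(w)=\frac12\sum_i\lambda_iw_i^2.$$

It is non-increasing in each $\lambda_i$. Taking $w=\mathrm{sign}(\nabla f(c))$ and using (2), we get

$$\|\nabla f(c)\|_1\le M(c,\rho,\lambda)+\tfrac12L\rho+\tfrac12\|\lambda\|_1.\tag{4}$$

Finally, let $s(\rho)=M(x^0,\rho,0)$. Then $s(\rho)\le\Delta/\rho$, and $s$ is non-increasing by convexity of $f$.

## Appendix B. Lemmas for SHADE

**Lemma B.1 (Halving).** Let $u\in Q$ and $c^+=c-\rho u/2$. Put $P=\frac2\rho(f(c)-f(c^+))-\psi_\lambda(u)$. Then

$$M(c^+,\rho/2,\lambda)\le2M(c,\rho,\lambda)-P.$$

*Proof.* Fix $v\in Q$ and let $w=(u+v)/2\in Q$. Then $c^+-\rho v/2=c-\rho w$. Convexity of $\psi_\lambda$ gives $\psi_\lambda(v)\ge2\psi_\lambda(w)-\psi_\lambda(u)$. Hence

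$$\frac{f(c^+)-f(c^+-\rho v/2)}{\rho/2}-\psi_\lambda(v)\le2\Big[\frac{f(c)-f(c-\rho w)}{\rho}-\psi_\lambda(w)\Big]-P.$$

The bracket is at most $M(c,\rho,\lambda)$. ∎

We now consider one run of Algorithm 1. Write $\bar u=A_N^{-1}\sum_{t=1}^Ntu^t$ and $\xi^t=g^t-\nabla f(y^t)$. The update of $y^t$ is equivalent to

$$(A_N+A_t)y^t=(A_N+A_{t-1})y^{t-1}+t(c-\rho u^t).\tag{5}$$

Thus $y^t\in c+\rho Q$ for all $t$. Also $A_N+A_t\ge(N^2+t^2)/2\ge Nt$. It follows that

$$y^N=c-\rho\bar u/2,\qquad\|y^t-y^{t-1}\|_\infty\le2\rho/N.\tag{6}$$

Both $u^t$ and $y^t$ are determined before $g^t$ is drawn.

**Lemma B.2 (Regret).** For every $w\in Q$,

$$\frac1{A_N}\sum_{t=1}^Nt\langle g^t,w-u^t\rangle\le\psi_{\lambda^0}(w)-\psi_{\lambda^0}(\bar u)+\tfrac72\|\lambda^N-\lambda^0\|_1.$$

*Proof.* Both sides are sums over coordinates, so we may take $d=1$. Define

$$H_t=\max_{|v|\le1}\{S^tv-\tfrac12A_t\lambda^tv^2\},\qquad H_0=0.$$

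Fix $t\ge1$, and put $\lambda=\lambda^{t-1}$, $\delta=g^t-g^{t-1}$ and $\kappa=2|\delta|/N$. The point $u^t$ maximizes the concave quadratic $(S^t-t\delta)v-\frac12A_t\lambda v^2$ on $[-1,1]$. Therefore, for $|v|\le1$,

$$S^tv-\tfrac12A_t\lambda v^2\le S^tu^t-\tfrac12A_t\lambda(u^t)^2+\Big[t\delta(v-u^t)-\tfrac12A_t\lambda(v-u^t)^2\Big].$$

We claim that the bracket is at most $3A_N(\lambda^t-\lambda^{t-1})$. This is clear if $\kappa=0$. Otherwise, reading $1/0$ as $+\infty$ and using $t^2\le2A_t$ and $N^2\le2A_N$, the bracket is at most

$$\min\Big\{2t|\delta|,\frac{t^2\delta^2}{2A_t\lambda}\Big\}\le A_N\min\Big\{\frac{2\kappa^2}{\kappa},\frac{\kappa^2}{2\lambda}\Big\}\le\frac{3A_N\kappa^2}{\kappa+2\lambda}\le3A_N(\lambda^t-\lambda^{t-1}).$$

The last step uses $(\lambda^t)^2-\lambda^2=\kappa^2$ and $\lambda^t\le\lambda+\kappa$.

Since $\lambda^0\le\lambda^{t-1}\le\lambda^t$, $S^t=S^{t-1}+tg^t$ and $A_t=A_{t-1}+t$, we obtain

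$$H_t\le H_{t-1}+t\big[g^tu^t-\tfrac12\lambda^0(u^t)^2\big]+3A_N(\lambda^t-\lambda^{t-1}).$$

Sum over $t$. To finish, use Jensen's inequality $\sum_tt(u^t)^2\ge A_N\bar u^2$ and the bound

$$H_N\ge S^Nw-\tfrac12A_N\lambda^0w^2-\tfrac12A_N(\lambda^N-\lambda^0).\qquad∎$$

**Lemma B.3 (Descent lemma).** Let $w$ be the maximizer of least Euclidean norm in the definition of $M(c,\rho,\lambda^0)$. It is determined before the stage begins. Put

$$Y=\frac1{A_N}\sum_{t=1}^Nt\langle\xi^t,u^t-w\rangle,\qquad\mathcal E=\tfrac72\|\lambda^N-\lambda^0\|_1+Y.$$

Then

$$M(c,\rho,\lambda^0)\le\tfrac2\rho\big(f(c)-f(y^N)\big)-\psi_{\lambda^0}(\bar u)+\mathcal E,\tag{7}$$

$$M(y^N,\rho/2,\lambda^N)\le M(c,\rho,\lambda^0)+\mathcal E.\tag{8}$$

*Proof.* By convexity at $y^t$ and (5),

$$(A_N+A_t)f(y^t)-(A_N+A_{t-1})f(y^{t-1})-tf(c-\rho w)\le t\rho\langle\nabla f(y^t),w-u^t\rangle.$$

Sum over $t$, divide by $\rho A_N$, substitute $\nabla f(y^t)=g^t-\xi^t$ and apply Lemma B.2. This gives

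$$\frac{2f(y^N)-f(c)-f(c-\rho w)}{\rho}\le\psi_{\lambda^0}(w)-\psi_{\lambda^0}(\bar u)+\mathcal E.$$

By the choice of $w$, this rearranges to (7).

In the notation of Lemma B.1 with $u=\bar u$, inequality (7) says $P\ge M(c,\rho,\lambda^0)-\mathcal E$. That lemma, together with (6) and $\lambda^N\ge\lambda^0$, gives (8). ∎

**Lemma B.4 (Accumulated noise).** Consider one or more consecutive stages with fixed lengths $n_k$, radii $\rho_k$ and batch size $B$. Suppose the damping starts at $0$ and is passed from each stage to the next. Let $\lambda$ be its final value, let $Y_k$ be the variable $Y$ of stage $k$, and put $\nu^2=\|\sigma\|_1^2\sum_k1/(Bn_k)$. Then there is a random variable $V\ge0$ such that

$$\|\lambda\|_1\le4L\sum_k\frac{\rho_k}{n_k}+V,\qquad\mathbb EV^2\le8\nu^2,\qquad\mathbb E\Big(\sum_kY_k\Big)^2\le16\nu^2.$$

*Proof.* The coordinate $\lambda_i$ is the Euclidean norm of the sequence $\frac2{n_k}(g_i^t-g_i^{t-1})$, indexed by all stages $k$ and steps $t$. Split this sequence into its gradient part and its noise part, and apply the triangle inequality.

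Bound the norm of the gradient part by the sum of its absolute values, and then sum over $i$. By Assumption 1 and (6), stage $k$ contributes at most $n_k\cdot\frac2{n_k}\cdot\frac{2L\rho_k}{n_k}$.

Let $V_i$ be the norm of the noise part and $V=\sum_iV_i$. Since $\mathbb E(\xi_i^t-\xi_i^{t-1})^2\le2\sigma_i^2/B$, we have $\mathbb EV_i^2\le8\sigma_i^2\sum_k1/(Bn_k)$. Minkowski's inequality gives $\mathbb EV^2\le8\nu^2$.

Finally, $\sum_kY_k$ is a sum of martingale differences. Those of stage $k$ have absolute value at most $\frac4{n_k}\|\xi^t\|_1$. The last claim follows from (3). ∎

**Lemma B.5 (Radius test).** The output $D$ of $\mathrm{Stage}(x^0,\rho,0,N,B)$ satisfies

$$D\le\frac\Delta\rho+Z,\qquad s(\rho)\le2D+\frac{18L\rho}N+Z,$$

for a random variable $Z\ge0$ with $(\mathbb EZ^2)^{1/2}\le19\|\sigma\|_1/\sqrt{NB}$.

*Proof.* Let $X=\rho^{-1}\sum_t\langle\xi^t,y^{t-1}-y^t\rangle$ and $\nu=\|\sigma\|_1/\sqrt{NB}$. The sum $X$ consists of martingale differences, so (3) and (6) give $\mathbb EX^2\le4\nu^2$. By (2) and (6),

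$$0\le\frac{f(x^0)-f(y^N)}\rho-(D-X)\le\frac{2L\rho}N.$$

The left inequality gives $D\le\Delta/\rho+|X|$. The right inequality, (7) and Lemma B.4 give

$$s(\rho)\le2D+2|X|+\frac{4L\rho}N+\frac72\Big(\frac{4L\rho}N+V\Big)+|Y|.$$

Take $Z=2|X|+\frac72V+|Y|$. Its root mean square is at most $(4+\frac72\sqrt8+4)\nu\le19\nu$. ∎

**Lemma B.6 (Cascade).** Algorithm 2 makes at most $7nB$ oracle calls, and

$$\|\nabla f(c_K)\|_1\le s(R)+\frac{57LR}n+W,\qquad W\ge0,\quad\mathbb EW\le\frac{16K\|\sigma\|_1}{\sqrt{nB}}.$$

*Proof.* We have $\sum_{k\ge0}2^{-k/2}\le\frac72$ and $K\le n$. The definition of $n_k$ therefore gives

$$\sum_k(n_k+1)\le7n,\qquad\sum_k\frac{\rho_k}{n_k}\le\frac{7R}{2n},\qquad\sum_k\frac1{n_k}\le\frac{K^2}n.$$

Apply (8) to each stage. The damping is coordinate-wise non-decreasing, so the norms of its increments telescope:

$$M(c_K,2^{-K}R,\lambda^{(K)})\le s(R)+\tfrac72\|\lambda^{(K)}\|_1+\sum_kY_k.$$

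Now use (4) with $2^{-K}R=R/(2n)$, and then Lemma B.4:

$$\|\nabla f(c_K)\|_1\le s(R)+\frac{LR}{4n}+4\Big(\frac{14LR}n+V\Big)+\sum_kY_k.$$

Take $W=4V+|\sum_kY_k|$. Then $\mathbb EW\le(4\sqrt8+4)\nu\le16\nu$, where $\nu\le K\|\sigma\|_1/\sqrt{nB}$. ∎

Lemmas B.4–B.6 also hold conditionally on the past when the radius is chosen from earlier observations.

## Appendix C. Main Proofs for SHADE

### C.1 Proof of Theorems 1 and 2

Theorem 1 is the case $\sigma=0$ of Theorem 2. Let $\hat x_j$ be the value of $\hat x$ after epoch $j$, with $\hat x_0=x^0$, and put $\Gamma_j=\|\nabla f(\hat x_j)\|_1$.

**Step 1: cost.** Since $2j\le n$, the tests of epoch $j$ use

$$\sum_{i=1}^{2j}(N_i+1)B_i\le2\sum_{i=1}^{2j}\Big(\frac nj+N_i\Big)\le2(2n+n+2j)\le8n$$

calls. With the cascade and the two gradient estimates, the epoch uses at most $17\cdot2^j$ calls. Its exact cost is deterministic. The number $J$ of epochs completed within $T\ge68$ calls therefore satisfies $T/68\le2^J\le T$.

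**Step 2: selection.** Let $U$ and $U'$ be the $\ell_1$-errors of the gradient estimates in lines 1 and 4 of epoch $j$. By (3), each has expectation at most $\|\sigma\|_1/\sqrt n$. The comparison in line 4 gives

$$\Gamma_j\le\min\{\Gamma_{j-1},\|\nabla f(z)\|_1\}+U+U'.\tag{9}$$

By (2), $\Gamma_0\le\sqrt{2\Delta L}$. Summing the expected errors over epochs, we get for every $j$

$$\mathbb E\Gamma_j\le\bar\Gamma:=\sqrt{2\Delta L}+5\|\sigma\|_1.\tag{10}$$

**Step 3: bisection invariants.** Consider an epoch with $n^2\ge\Lambda$. Put

$$e=\sqrt{\Delta L/n},\qquad R^*=\sqrt{n\Delta/L},\qquad\text{so that}\quad\Delta/R^*=LR^*/n=e.$$

Then $|\log(R^*/r)|\le(\Lambda+j)/2\le n^2$.

Let $Z_*$ be the largest of the variables $Z$ from Lemma B.5 over the $2j$ tests. Since $N_iB_i\ge n/j$,

$$\mathbb EZ_*\le\Big(2j\cdot19^2\|\sigma\|_1^2\,\frac jn\Big)^{1/2}\le\frac{27j\|\sigma\|_1}{\sqrt n}.$$

The rest of this step holds for each realization separately. Suppose first that $G\ge8(e+Z_*)$. We claim that throughout line 2,

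$$2^ar\le R^*,\qquad s(2^br)\le G/4+5e+Z_*.\tag{11}$$

Initially $2^ar\le R^*\le2^br$, so $s(2^br)\le\Delta/R^*=e$ and (11) holds. Consider test $i$, with radius $\rho=2^mr$.

- If $D>G/8$, Lemma B.5 gives $\Delta/\rho\ge D-Z_*>e$. Hence $\rho<R^*$, and setting $a=m$ preserves (11).
- If $D\le G/8$, put $\rho'=2^i\rho$. Monotonicity of $s$, Lemma B.5 and $N_i\ge2^{-i}n$ give $s(\rho')\le G/4+Z_*+18L\rho'/n$. We also have $s(\rho')\le\Delta/\rho'$. Since $\min\{18L\rho'/n,\ \Delta/\rho'\}\le\sqrt{18}\,e\le5e$, setting $b=m+i$ preserves (11).

Test $i$ replaces $b-a$ by at most $(b-a)/2+i$. After the last test, therefore,

$$b-a\le2n^2\cdot2^{-2j}+\sum_{i\ge1}i\,2^{-(i-1)}=6.$$

So the cascade runs with radius $2^br\le64R^*$. Lemma B.6 and (11) give

$$\|\nabla f(z)\|_1\le G/4+(5+57\cdot64)e+Z_*+W,\qquad\text{where }G\le\Gamma_{j-1}+U.$$

Suppose instead that $G<8(e+Z_*)$. Then $\Gamma_{j-1}\le8e+8Z_*+U$.

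In both cases (9) yields

$$\Gamma_j\le\tfrac14\Gamma_{j-1}+3653e+8Z_*+W+2U+U'.$$

**Step 4: recursion.** The cascade of epoch $j$ has $K=j+1$ stages. Taking expectations, whenever $4^j\ge\Lambda$,

$$\mathbb E\Gamma_j\le\tfrac14\mathbb E\Gamma_{j-1}+C\,2^{-j/2}\big(\sqrt{\Delta L}+j\|\sigma\|_1\big).$$

Let $j_0\ge0$ be the least integer with $4^{j_0}\ge\Lambda$, so that $4^{j_0}\le1+4\Lambda$. For $J>j_0$, unroll the recursion down to $j_0$ and apply (10):

$$\mathbb E\Gamma_J\le(1+4\Lambda)4^{-J}\bar\Gamma+C\,2^{-J/2}\big(\sqrt{\Delta L}+J\|\sigma\|_1\big).$$

For $J\le j_0$ the same bound follows from (10) alone. Substituting $T/68\le2^J\le T$ proves the stated rate. For $T\ge\Lambda^{2/3}$ the factor $1+\Lambda/T^{3/2}$ is at most $2$, and solving for $T$ gives the complexity. ∎

### C.2 Proofs of the remarks

*Remark 1.* Start with $\eta=\eta^0$. At step $t$, let $G_t=\|\nabla f(x^t)\|_1$ and $u=\mathrm{sign}(\nabla f(x^t))$, and query $y=x^t-(G_t/\eta)u$. If $\langle\nabla f(y),u\rangle\ge G_t/2$, move to $y$. Otherwise stay at $x^t$ and double $\eta$.

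By smoothness the test passes whenever $\eta\ge2L$. Hence $\eta\le4L$ throughout, and at most $\log(4L/\eta^0)$ steps are rejected. By convexity, an accepted step lowers $f$ by at least $G_t^2/(8L)$. So the sum of $G_t^2$ over accepted steps is at most $8\Delta L$. Apply the Cauchy–Schwarz inequality to the accepted steps, and the bound $G_t\le\sqrt{2\Delta L}$ to the rejected ones. ∎

*Remark 2.* In Lemma B.6, take $R=\sqrt{n\Delta/L}$. Let $n$ be the least power of two with $58\sqrt{\Delta L/n}\le\varepsilon/2$. Let $B$ be the least positive integer with $16K\|\sigma\|_1/\sqrt{nB}\le\varepsilon/2$. Then $7nB$ has the stated order. ∎

*Remark 3.* Define $M$ with the Euclidean unit ball in place of $Q$ and $\psi(w)=\frac\varepsilon2\|w\|_2^2$ in place of $\psi_\lambda$. Lemma B.1 still holds, because it uses only convexity of the set and of the regularizer. If $u$ maximizes the objective defining $M$ up to an error $\tau$, convexity of $f$ gives $P\ge M-\tau$. So a halving step raises the potential by at most $\tau$.

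We use the following result of Ghadimi and Lan (2012). For an $H$-smooth, $\mu$-strongly convex function on the unit ball, their AC-SA method has expected error $O(H/N^2+\varsigma^2/(\mu N))$ after $N$ stochastic gradients.

Take $K=\lceil\log(\Delta L_2/\varepsilon^2)\rceil$ halving steps with radii $\rho_k=2^{-k}\Delta/\varepsilon$. Subproblem $k$ has $H=L_2\rho_k+\varepsilon$ and $\mu=\varepsilon$. Give it

$$N=\big\lceil2^{-k/4}\sqrt{\Delta L_2}/\varepsilon+\sqrt K+K\varsigma^2/\varepsilon^2\big\rceil$$

samples. Its expected error is then $O(\varepsilon2^{-k/2}+\varepsilon/K)$.

The initial potential is at most $\varepsilon$, so the final one has expectation $O(\varepsilon)$. As in (4), the final gradient norm exceeds the potential by at most $L_2\rho_K/2+\varepsilon/2\le\varepsilon$. Summing the costs, using $K^{3/2}=O(\sqrt{\Delta L_2}/\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

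## Appendix D. Proof of Theorem 3

### D.1 Exact gradient setting

Following Guzmán and Nemirovski (2015), we smooth a maximum whose pieces are revealed one at a time. We hide the pieces by randomization, as in Diakonikolas and Guzmán (2019). To avoid a logarithmic loss, we use a nested one-sided smoothing whose curvature does not grow with the number of pieces.

**Step 1: construction.** Take $x^0=0$. Let $m=T+1$ and $\delta=\frac1{4(m+1)}$, and let $d=mk$ for a large integer $k$. Split the coordinates into $m$ blocks of size $k$. For $i\le m$, let $v_i$ be supported on block $i$, with independent uniform entries $\pm1/k$. Set $v_{m+1}=0$. For $i\le m+1$, define

$$q(x)=\sqrt{1+\|x\|_2^2/d},\qquad\theta_i=2\delta(m+2-i)\in(0,\tfrac12],\qquad\ell_i(x)=\langle v_i,x\rangle+\theta_iq(x).$$

Note that $\|v_i\|_1\le1$, $\|\nabla q\|_1\le1$ and $0\preceq\nabla^2q\preceq I/d$.

Let $h(\tau)=\tau-\tanh\tau$ for $\tau\ge0$, and $h(\tau)=0$ otherwise. This function is convex and $C^2$, and

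$$0\le h'\le1,\qquad h''\le2(1-h'),\qquad\max\{\tau,0\}-1\le h(\tau)\le\max\{\tau,0\}.$$

Define

$$F_{m+1}=\ell_{m+1},\qquad F_i=\ell_i+h(F_{i+1}-\ell_i),\qquad F=F_1.$$

The map $(\alpha,\beta)\mapsto\alpha+h(\beta-\alpha)$ is convex and non-decreasing in each argument, so $F$ is convex. The same map lies between $\max\{\alpha,\beta\}-1$ and $\max\{\alpha,\beta\}$. Hence $F(0)\le\frac12$ and $F\ge2\delta q-m$. Thus $F$ attains its minimum, and $F(0)-\min F\le T+2$.

**Step 2: smoothness.** Put $p_i=h'(F_{i+1}-\ell_i)$. Then $\nabla F_i=(1-p_i)\nabla\ell_i+p_i\nabla F_{i+1}$. So $\nabla F_i$ is a convex combination of the vectors $\nabla\ell_j$, each of $\ell_1$-norm at most $\frac32$.

Let $\partial$ denote the derivative along a fixed direction $w\in Q$. Then

$$\partial^2F_i=(1-p_i)\,\partial^2\ell_i+p_i\,\partial^2F_{i+1}+h''(F_{i+1}-\ell_i)\,(\partial F_{i+1}-\partial\ell_i)^2\le(1-p_i)\big(\tfrac12+18\big)+p_i\,\partial^2F_{i+1}.$$

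Since $\partial^2F_{m+1}\le\frac12$, backward induction gives $w^\top\nabla^2F\,w\le19$. The Hessian is positive semidefinite, so the Cauchy–Schwarz inequality gives $v^\top\nabla^2F\,w\le19$ for all $v,w\in Q$. Hence $F$ satisfies Assumption 1 with constant $19$.

**Step 3: information.** For $t\le m$, call a point $x$ *$t$-blind* if $|\langle v_j,x\rangle|\le\delta q(x)$ for all $j\ge t$. At such a point, for every $j>t$,

$$\ell_j\le(\theta_j+\delta)q\le(\theta_t-\delta)q\le\ell_t.$$

Thus $F_{t+1}\le\ell_t$, and so $F_t=\ell_t$ and $\nabla F_t=\nabla\ell_t$ at $x$. This has two consequences.

- The value and gradient of $F$ at $x$ equal those of the function $F^{[t]}$ obtained by starting the recursion from $F_t=\ell_t$. This function depends only on $v_1,\dots,v_t$.
- The gradient $\nabla F(x)$ is a convex combination of $\nabla\ell_1(x),\dots,\nabla\ell_t(x)$. The vectors $v_1,\dots,v_t$ have disjoint supports and unit $\ell_1$-norm, so $\|\nabla F(x)\|_1\ge1-\frac12=\frac12$.

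Simulate the method, answering its $t$-th query with $F^{[t]}$. Let $\tilde x_1,\dots,\tilde x_T$ be the queries and $\tilde x_m$ the output. Then $\tilde x_t$ is independent of $v_t,\dots,v_m$. By Hoeffding's inequality, for $t\le j\le m$,

$$\mathbb P\big(|\langle v_j,\tilde x_t\rangle|>\delta q(\tilde x_t)\big)\le2\exp\big(-\delta^2k/(2m)\big).$$

For large $k$, a union bound shows that with probability greater than $1/2$ every $\tilde x_t$ is $t$-blind. On this event the simulation coincides with the true run on $F$, by induction on $t$. Hence there is a fixed choice of $v_1,\dots,v_m$ for which the output has $\|\nabla F\|_1\ge\frac12$ with probability greater than $1/2$.

**Step 4: scaling.** Apply the argument to $f(x)=\alpha F(\beta x)$, where $\alpha=\Delta/(T+2)$ and $19\alpha\beta^2=L$. This function is admissible. With probability greater than $1/2$, the output has gradient norm at least

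$$\frac{\alpha\beta}2=\sqrt{\frac{\Delta L}{76(T+2)}}.$$

The assumed success of the method forces this quantity to be at most $\varepsilon$, which is the first bound.

### D.2 Stochastic gradient setting

Assume $\varsigma>0$, and take $d=1$ and $x^0=0$. Let $N=\lfloor\Delta L/(8\varepsilon^2)\rfloor\ge16$. For $j=1,\dots,N$, put $z_j=4\varepsilon j/L$ and define $f_j$ by

$$f_j'(x)=\max\{-2\varepsilon,\min\{2\varepsilon,L(x-z_j)\}\}.$$

Each $f_j$ is convex and $L$-smooth, with gap at most $2\varepsilon z_j\le\Delta$. The sets $\{|f_j'|\le\varepsilon\}$ are disjoint, so a successful output identifies $j$.

Let $j$ be uniformly distributed, and let the oracle add independent $\mathcal N(0,\varsigma^2)$ noise. Compare the transcript with that of an oracle returning pure noise. By the chain rule, their Kullback–Leibler divergence is at most $2T\varepsilon^2/\varsigma^2$ for every $j$. This also bounds the mutual information between $j$ and the transcript. Fano's inequality now gives

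$$\frac{2T\varepsilon^2}{\varsigma^2}\ge\frac12\ln N-\ln2\ge\frac14\ln N,$$

which is the second bound. ∎
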